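# An exact growth condition for a nonmonotone trust region method with uniformly positive definite models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gu and Mo proved that their nonmonotone trust region method with line search satisfies $\liminf\|g_k\|=0$ when the model Hessians $B_k$ are uniformly positive definite and $\sum 1/M_k=\infty$, where $M_k=1+\max_{i\le k}\|B_i\|$. We show that the averaged reference value protects the trust region radius, so that much less is needed. The objective is assumed to have a locally Lipschitz gradient and a bounded level set. Let the matrices be uniformly positive definite, and let each predicted reduction be at least a fixed multiple of the squared step length, as it is for the usual subproblem solvers. Then prescribed bounds $\|B_k\|\le b_k$, with $b_k\ge1$, guarantee $\liminf\|g_k\|=0$ for all such runs if and only if
$$\sum_{k}\Big(b_k+\max_{i\le k}\min_{j\le i}\sqrt{q^{\,i-j}b_j}\Big)^{-1}=\infty\quad\text{for every }q>1 .$$
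Partial sums of this series give a convergence rate. Without the requirement on the steps, $g_k\to0$ whenever uniformly positive definite matrices are bounded on an index set with bounded gaps, however large they are elsewhere. No set with unbounded gaps has this property. Both convergence results fail for the monotone version of the method.

*Keywords:* Unconstrained optimization; Nonmonotone trust region method; Unbounded Hessian approximations; Global convergence; Worst-case complexity

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable. This paper deals with the problem
$$\min\{f(x)\mid x\in\mathbb R^n\}.\tag{1.1}$$

A trust region method [2] obtains its trial step $d_k$ at the point $x_k$ from the subproblem
$$\min\ \phi_k(d)=g_k^Td+\tfrac12d^TB_kd\qquad\text{s.t. }\ \|d\|\le\Delta_k,\tag{1.2}$$
where $g_k=\nabla f(x_k)$, the matrix $B_k$ is symmetric and $\Delta_k>0$ is the radius. Nocedal and Yuan [3] proposed backtracking along a rejected step, so that every subproblem yields a new point.

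Nonmonotone methods compare a trial value with a reference value that may exceed $f(x_k)$. Grippo, Lampariello and Lucidi [4] used the largest of several recent function values. Zhang and Hager [5] used a weighted average, which Mo, Liu and Yan [6] carried over to trust regions. Gu and Mo [1] combined the backtracking of [3] with the reference value
$$D_1=f(x_1),\qquad D_{k+1}=\eta_kD_k+(1-\eta_k)f(x_{k+1}).\tag{1.3}$$
Their main result [1, Theorem 3.1] states that $\liminf\|g_k\|=0$ if $f$ is twice continuously differentiable with a bounded level set, the $B_k$ are uniformly positive definite, and
$$\sum_{k=1}^\infty\frac1{M_k}=\infty,\qquad M_k=1+\max_{i\le k}\|B_i\|.\tag{1.4}$$

Condition (1.4) comes from the work of Powell [7], Yuan [8] and Toint [9] on monotone methods, where the matrices may be indefinite. As far as we know, it is still the weakest published growth condition for general model matrices. It is the hypothesis in the frameworks of Grapiglia, Yuan and Yuan [10] and, recently, of Rieussec and Bastin [11]. Complexity bounds for unbounded matrices are due to Leconte and Orban [12] and to Diouane, Habiboullah and Orban [13]. When all matrices satisfy $\|B_k\|=O(k^\sigma)$, the latter authors obtain the sharp bound $O(\epsilon^{-2/(1-\sigma)})$ for $0\le\sigma<1$ and an exponential bound for $\sigma=1$. Analyses of averaged reference values, such as [14–16], mostly aim to recover the guarantees of the corresponding monotone methods.

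The maximum in (1.4) is there because large matrices can shrink the radius, and a small radius affects later iterations. We show that the gap $D_k-f(x_k)$ limits this effect. If the matrices are bounded below, a step can be rejected only when its squared length is at least a fixed multiple of the gap, and one iteration with a moderate matrix replenishes the gap. A constant slack in the acceptance ratio is used for a related purpose in noisy optimization [17]. Here the slack is generated by the method itself.

Given numbers $b_k\ge1$ and $q\in(1,\infty)$, define
$$\beta_k(q)=\min_{1\le j\le k}q^{\,k-j}b_j,\qquad H_k(q)=\max_{1\le i\le k}\beta_i(q),\qquad S_N(q)=\sum_{k=1}^N\frac1{b_k+\sqrt{H_k(q)}}.\tag{1.5}$$
For $q=\infty$ we use the same formulas with $\beta_k(\infty)=b_k$. For finite $q$, the number $H_k(q)$ becomes large only after a long uninterrupted run of large $b_j$.

Our results concern the method of [1] with weights $\eta_k$ bounded away from $0$ and $1$, applied to a function with a locally Lipschitz gradient and a bounded level set. Let the $B_k$ be uniformly positive definite with $\|B_k\|\le b_k$.

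1. Condition (1.4) can be replaced by the strictly weaker condition $S_\infty(\infty)=\infty$ (Theorem 3.1).
2. Suppose also that the predicted reduction is at least a fixed multiple of $\|d_k\|^2$, which is true for the solver recommended in [1]. Then $\min_{k\le N}\|g_k\|^2=O(1/S_N(q))$ for an explicit finite $q$ (Theorem 3.1). Divergence of $S_\infty(q)$ for every finite $q$ is necessary and sufficient for $\liminf\|g_k\|=0$ in all such runs (Corollary 4.1). The complexity orders of [13] hold when just one matrix in every $w$ consecutive ones obeys the growth bound (Corollary 3.1).
3. With no extra requirement on the steps, the full limit $g_k\to0$ holds if the matrices are bounded on an index set with bounded gaps (Theorem 3.2). Bounded gaps are necessary for this (Theorem 4.2).

The last result resembles the spacer step theorem for line search methods [18, Section 1.2]. It is not a consequence of that principle, since the radius couples the iterations, and it is false when $\eta_k=0$ (Example 4.1).

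Section 2 recalls the algorithm. The convergence theorems are proved in Section 3 and their converses in Section 4. Section 5 contains concluding remarks.

## 2. Algorithm

All norms are Euclidean or spectral, and $f_k=f(x_k)$. For a trial step $d_k$ we write
$$P_k=\phi_k(0)-\phi_k(d_k),\qquad p_k=-g_k^Td_k=P_k+\tfrac12d_k^TB_kd_k.\tag{2.1}$$
As in [1,3], the step must satisfy
$$\|d_k\|\le\Delta_k,\qquad \min\{P_k,p_k\}\ge\tau\|g_k\|\min\{\Delta_k,\|g_k\|/\|B_k\|\}\tag{2.2}$$
for a constant $\tau\in(0,1)$, where $\|g_k\|/0=\infty$. If $B_k$ is positive definite, the exact solution of (1.2) satisfies (2.2) with $\tau=1/2$. This follows from the Cauchy decrease estimate [2, Section 6.3] and $p_k\ge P_k$. The step is judged by the ratio
$$\rho_k=\frac{D_k-f(x_k+d_k)}{P_k}.\tag{2.3}$$

**Algorithm 1** (*Gu and Mo* [1]).

Step 1. Choose $x_1\in\mathbb R^n$, $\Delta_1>0$, $0<c_1<1<c_2$, $\mu,\lambda\in(0,1)$, $\delta\in(0,1/2)$ and $0<\eta_{\min}\le\eta_{\max}<1$. Put $D_1=f_1$ and $k=1$.

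Step 2. Stop if $g_k=0$. Otherwise choose a symmetric $B_k$ and a step $d_k$ satisfying (2.2), and evaluate $\rho_k$.

Step 3. If $\rho_k\ge\mu$, put $\alpha_k=1$. Take $\Delta_{k+1}=\Delta_k$ when $\|d_k\|<\Delta_k$, and any $\Delta_{k+1}\in[\Delta_k,c_2\Delta_k]$ when $\|d_k\|=\Delta_k$.

Step 4. If $\rho_k<\mu$, let $\alpha_k$ be the largest $\alpha\in\{1,\lambda,\lambda^2,\dots\}$ with
$$f(x_k+\alpha d_k)\le D_k-\delta\alpha p_k,\tag{2.4}$$
and take any $\Delta_{k+1}$ in the closed interval with endpoints $\alpha_k\|d_k\|$ and $c_1\Delta_k$.

Step 5. Put $x_{k+1}=x_k+\alpha_kd_k$. Choose $\eta_k\in[\eta_{\min},\eta_{\max}]$, define $D_{k+1}$ by (1.3), increase $k$ by one and return to Step 2.

**Remark 2.1.** In [1] the interval of Step 4 is written $[\alpha_k\|d_k\|,c_1\Delta_k]$, which can be empty. We allow the endpoints in either order. The examples of Section 4 use only the original order. A *run* means any sequence produced by choices that the algorithm permits. We consider only infinite runs, so $g_k\ne0$ for all $k$.

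## 3. Global convergence

We use three assumptions. Each statement says which of them it needs.

**Assumption A.** The gradient of $f$ is locally Lipschitz continuous, and $\Omega=\{x\mid f(x)\le f_1\}$ is bounded.

**Assumption B.** There is $m>0$ such that $B_k\succeq mI$ for all $k$.

**Assumption C.** There is $\gamma>0$ such that $P_k\ge\gamma\|d_k\|^2$ for all $k$.

**Remark 3.1.** Assumptions A and B follow from the hypotheses of [1]. Under Assumption B, every step of the form $d_k=-(B_k+\zeta_kI)^{-1}g_k$ with $\zeta_k\ge0$ satisfies
$$P_k=\tfrac12d_k^TB_kd_k+\zeta_k\|d_k\|^2\ge\tfrac m2\|d_k\|^2 .$$
Assumption C is then automatic for exact solutions of (1.2), and for the solver of [3] recommended in [1, Remark 2.1].

Let $f_*=\min f$, and put
$$\mathcal I=\{k:\rho_k\ge\mu\},\qquad\mathcal J=\{k:\rho_k<\mu\},\qquad e_k=D_k-f_k,\qquad v_k=D_k-f_{k+1}.$$
The first lemma collects basic facts, most of which go back to [1,5].

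**Lemma 3.1.** *Under Assumption A, the line search terminates, $x_k\in\Omega$, $e_k\ge0$, and*
$$v_k\ge\mu P_k\quad(k\in\mathcal I),\qquad v_k\ge\delta\alpha_kp_k\quad(k\in\mathcal J),\tag{3.1}$$
$$e_{k+1}=\eta_kv_k>0,\qquad\sum_{k=1}^\infty v_k\le\frac{f_1-f_*}{1-\eta_{\max}}.\tag{3.2}$$
*Moreover, $\Delta_{k+1}\le c_2\Delta_k$ and $\Delta_k\le\bar\Delta:=\max\{\Delta_1,c_2\operatorname{diam}\Omega\}$.*

**Proof.** We have $e_1=0$. Suppose $e_k\ge0$. Since $p_k>0$ and $\delta<1$, inequality (2.4) holds for all small $\alpha>0$. The acceptance tests give (3.1), so $v_k>0$. By (1.3),
$$e_{k+1}=\eta_kv_k,\qquad D_k-D_{k+1}=(1-\eta_k)v_k.$$
Induction gives $f_*\le f_k\le D_k\le f_1$, and summation gives (3.2). The radius can grow only when $\Delta_k=\|x_{k+1}-x_k\|\le\operatorname{diam}\Omega$, and then by a factor of at most $c_2$. □

Fix a ball containing all points within distance $\bar\Delta$ of $\Omega$, and let $L>0$ be a Lipschitz constant of $\nabla f$ on it. Then
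$$D_k-f(x_k+\alpha d_k)\ge e_k+\alpha p_k-\tfrac L2\alpha^2\|d_k\|^2\qquad(0\le\alpha\le1).\tag{3.3}$$
The analysis in [1] discards the term $e_k$ in such estimates. We keep it.

**Lemma 3.2.** *Under Assumption A, for all $k$,*
$$v_k\ge e_k-\tfrac L2\|d_k\|^2,\qquad\alpha_k\ge\min\Big\{1,\frac{2\lambda(1-\delta)p_k}{L\|d_k\|^2}\Big\}.\tag{3.4}$$
*If $k\in\mathcal J$ and $B_k\succeq-\kappa I$ with $\kappa\ge0$, then*
$$e_k+(1-\mu)P_k<\tfrac12(L+\kappa)\|d_k\|^2.\tag{3.5}$$

**Proof.** The first inequality follows from (3.3) with $\alpha=\alpha_k$. If $\alpha_k<1$, then $\alpha=\alpha_k/\lambda\le1$ violates (2.4). By (3.3), $\delta\alpha p_k>\alpha p_k-\frac L2\alpha^2\|d_k\|^2$, which gives the second inequality. For $k\in\mathcal J$, (3.3) and (2.1) yield
$$\mu P_k>e_k+p_k-\tfrac L2\|d_k\|^2\ge e_k+P_k-\tfrac12(L+\kappa)\|d_k\|^2.\qquad\square$$

The next lemma concerns the quantity
$$W_k=e_k+P_k.$$
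It bounds the radius from below after a rejection, and under Assumption C it decays at most geometrically.

**Lemma 3.3.** *Let Assumptions A and B hold, and put*
$$\alpha_*=\min\{1,\lambda(1-\delta)m/L\},\qquad\psi=\min\{\mu,\delta\alpha_*\},\qquad\nu=2(1-\mu)c_1^2\alpha_*^2/L.$$
*Then*
$$v_k\ge\psi P_k\quad\text{for all }k,\qquad\Delta_{k+1}^2\ge\nu W_k\quad\text{for }k\in\mathcal J.\tag{3.6}$$
*If Assumption C also holds, then for all $k$*
$$W_{k+1}\ge\theta W_k,\qquad\theta:=\frac{\eta_{\min}\psi}{\psi+1+L/(2\gamma)}\in(0,1).\tag{3.7}$$

**Proof.** By (2.1) and Assumption B, $p_k\ge P_k$ and $p_k\ge\frac m2\|d_k\|^2$. Hence $\alpha_k\ge\alpha_*$ by (3.4), and (3.1) gives $v_k\ge\psi P_k$.

For $k\in\mathcal J$, Step 4 gives $\Delta_{k+1}\ge c_1\alpha_*\|d_k\|$, and (3.5) with $\kappa=0$ gives $\|d_k\|^2\ge2(1-\mu)W_k/L$. This proves (3.6).

Under Assumption C, (3.4) and (3.6) imply
$$W_k\le v_k+\tfrac L2\|d_k\|^2+P_k\le v_k+\Big(1+\frac L{2\gamma}\Big)P_k\le\frac{\psi+1+L/(2\gamma)}{\psi}\,v_k.$$
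Since $W_{k+1}\ge e_{k+1}\ge\eta_{\min}v_k$, we obtain (3.7). □

We can now bound the radius. The classical lower bound is of order $1/M_k$, whereas ours is of order $H_k(q)^{-1/2}$. Write
$$\epsilon_N=\min_{k\le N}\|g_k\|,\qquad c_0=\min\{1,\ \nu\tau,\ \Delta_1/\|g_1\|\}.$$

**Lemma 3.4.** *Let Assumptions A and B hold, and let $b_k\ge\max\{1,\|B_k\|\}$. Suppose that $q=\infty$, or that Assumption C holds and $q=\theta^{-2}$. Then*
$$\Delta_N\ge\frac{c_0\epsilon_N}{\sqrt{H_N(q)}}\qquad\text{for all }N.\tag{3.8}$$

**Proof.** Fix $N$ and put $\epsilon=\epsilon_N$, $h=H_N(q)\ge1$ and $r=c_0\epsilon/\sqrt h$. We show by induction that $\Delta_k\ge r$ for $k\le N$. First, $\Delta_1\ge c_0\|g_1\|\ge r$. Suppose that $k<N$ and $\Delta_j\ge r$ for all $j\le k$. If $k\in\mathcal I$, then $\Delta_{k+1}\ge\Delta_k\ge r$.

Let $k\in\mathcal J$. There are $j\le k$ and $t\in(0,1]$ such that
$$W_k\ge tW_j,\qquad b_j\le t^2h.\tag{3.9}$$
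For $q=\infty$, take $j=k$ and $t=1$. For $q=\theta^{-2}$, take an index $j$ attaining the minimum that defines $\beta_k(q)$, and put $t=\theta^{k-j}$. Then (3.9) follows from (3.7) and $t^{-2}b_j=\beta_k(q)\le h$.

Since $b_j\ge1$ and $t\le1$, (3.9) gives $t\ge h^{-1/2}$ and $t/b_j\ge1/h$. By (2.2) and the induction hypothesis,
$$W_k\ge tP_j\ge\tau\epsilon\min\{tr,\ t\epsilon/b_j\}\ge\tau c_0\epsilon^2/h.$$
Now (3.6) yields $\Delta_{k+1}^2\ge\nu\tau c_0\epsilon^2/h\ge r^2$. □

Our first convergence theorem follows by summation.

**Theorem 3.1.** *Let Assumptions A and B hold, and let $b_k\ge\max\{1,\|B_k\|\}$. Suppose that $q=\infty$, or that Assumption C holds and $q=\theta^{-2}$ with $\theta$ as in (3.7). Then, for all $N$,*
$$\min_{k\le N}\|g_k\|^2\le\frac{f_1-f_*}{(1-\eta_{\max})\,\psi\tau c_0\,S_N(q)}.\tag{3.10}$$
*In particular, $S_\infty(q)=\infty$ implies $\liminf_{k\to\infty}\|g_k\|=0$.*

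**Proof.** For $k\le N$ we have $\epsilon_k\ge\epsilon_N$. Hence (3.6), (2.2) and (3.8) give
$$v_k\ge\psi\tau\epsilon_N\min\Big\{\frac{c_0\epsilon_N}{\sqrt{H_k(q)}},\frac{\epsilon_N}{b_k}\Big\}\ge\frac{\psi\tau c_0\,\epsilon_N^2}{b_k+\sqrt{H_k(q)}}.$$
Summing and using (3.2) proves (3.10). If $S_N(q)\to\infty$, then $\epsilon_N\to0$. As no $g_k$ vanishes, this means $\liminf\|g_k\|=0$. □

**Remark 3.2.** With $b_k=1+\|B_k\|$, the terms of $S_\infty(\infty)$ are at least $1/(2M_k)$. So the case $q=\infty$, which does not use Assumption C, contains [1, Theorem 3.1]. It is strictly stronger. If $b_k=k^2$ for odd $k$ and $b_k=k$ for even $k$, then (1.4) fails but $S_\infty(\infty)=\infty$.

For finite $q$, most of the matrices need no upper bound at all.

**Corollary 3.1.** *Let Assumptions A, B and C hold.*

(i) *Let $w\in\mathbb N$, $b\ge1$ and $\sigma\in[0,1]$. Suppose that any $w$ consecutive indices include a $k$ with $\|B_k\|\le bk^\sigma$. Then a point with $\|g_k\|\le\epsilon$ is reached within $O(\epsilon^{-2/(1-\sigma)})$ iterations if $\sigma<1$, and within $\exp(O(\epsilon^{-2}))$ iterations if $\sigma=1$.*

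(ii) *If $\|B_k\|$ is bounded along indices $k_1<k_2<\cdots$ with $k_{j+1}-k_j=o(\log j)$, then $\liminf\|g_k\|=0$.*

**Proof.** Take $b_k=\max\{1,\|B_k\|\}$ and $q=\theta^{-2}$.

(i) By (1.5), $H_k(q)\le q^w\max\{b,b_1\}k^\sigma$. The $j$th index with $\|B_k\|\le bk^\sigma$ is at most $jw$. Hence $S_N(q)$ is at least a positive constant times $\sum_{j\le N/w}j^{-\sigma}$, and (3.10) gives the result.

(ii) Put $b=\sup_jb_{k_j}$ and $G_j=\max_{i\le j}(k_{i+1}-k_i)=o(\log j)$. Then $H_{k_j}(q)\le\max\{H_{k_1}(q),\,bq^{G_j}\}=j^{o(1)}$. The terms of $S_\infty(q)$ with indices $k_j$ therefore have an infinite sum. □

We say that an index set $K$ has *bounded gaps* if, for some $w$, any $w$ consecutive positive integers include an element of $K$. If the matrices are bounded on such a set, Assumption C is not needed and the lower limit becomes a limit. Part of the result also holds for indefinite matrices.

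**Theorem 3.2.** *Let Assumption A hold, let $B_k\succeq-\kappa I$ for all $k$ and some $\kappa\ge0$, and let $\|B_k\|\le b$ on a set $K$ with bounded gaps. Then $g_k\to0$ as $k\to\infty$ in $K$. If Assumption B holds as well, then*
$$\lim_{k\to\infty}\|g_k\|=0.$$

**Proof.** We may assume $b>0$. We first show that for each $\epsilon>0$ there is $\chi>0$ such that
$$v_k\ge\chi\Delta_k\qquad\text{whenever }k\in K\text{ and }\|g_k\|\ge\epsilon.\tag{3.11}$$
For such $k$, (2.2) gives $\min\{P_k,p_k\}\ge\chi_0\Delta_k$ with $\chi_0=\tau\epsilon\min\{1,\epsilon/(b\bar\Delta)\}$. By (3.4), $\alpha_k\ge\min\{1,2\lambda(1-\delta)\chi_0/(L\bar\Delta)\}$. Now (3.11) follows from (3.1).

Next we prove $\liminf\|g_k\|=0$. Otherwise there is $\epsilon>0$ with $\|g_k\|\ge\epsilon$ for all $k$. Then (3.11) and (3.2) show that $\Delta_k\to0$ along $K$. Given $j>w$, choose $k\in K$ with $j-w\le k<j$. We have $\Delta_i\le c_2^w\Delta_k$ for $k\le i\le j$. By (3.2), (3.11) and (3.4),
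$$e_{k+1}\ge\eta_{\min}\chi\Delta_k,\qquad e_{i+1}\ge\eta_{\min}e_i-\tfrac L2\Delta_i^2.$$
Consequently
$$e_j\ge\eta_{\min}^w\chi\Delta_k-\tfrac12wLc_2^{2w}\Delta_k^2.$$
If $j\in\mathcal J$, then (3.5) gives $e_j<\frac12(L+\kappa)c_2^{2w}\Delta_k^2$. These two bounds are incompatible for small $\Delta_k$, and hence for large $j$. So $\mathcal J$ is finite and the radii are eventually nondecreasing. This contradicts $\Delta_k\to0$ along $K$.

To pass to the limit along $K$, we adapt the argument of Thomas [19]. Suppose that $\|g_k\|\ge2\epsilon>0$ for infinitely many $k\in K$. For such a $k$, let $l>k$ be the first index with $\|g_l\|<\epsilon$. If $k\le j<l$ and $i$ is the last element of $K$ not exceeding $j$, then $i\ge k$ and $j-i<w$. By (3.11), $\Delta_j\le c_2^wv_i/\chi$. Thus
$$\epsilon\le\|g_k-g_l\|\le L\sum_{j=k}^{l-1}\Delta_j\le\frac{Lwc_2^w}{\chi}\sum_{i\ge k}v_i.$$
The right side tends to zero by (3.2), a contradiction.

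Finally, under Assumption B we have $\frac m2\|d_k\|^2\le p_k\le\|g_k\|\|d_k\|$, so $\|g_{k+1}\|\le(1+2L/m)\|g_k\|$. Every large index follows an element of $K$ by fewer than $w$ steps. Hence the whole sequence $g_k$ tends to zero. □

## 4. Necessity of the conditions

Throughout this section $\tau\le1/2$, so that exact solutions of (1.2) with positive definite matrices are admissible. The constants $c_1,c_2,\mu,\lambda,\delta$ and the weights $\eta_k\in[\eta_{\min},\eta_{\max}]$ are arbitrary. We choose the matrices, the steps and the radii within the rules of Algorithm 1.

All constructions use
$$f(x)=\tfrac12\|x\|^2\ \text{ on }\mathbb R^2,\qquad\|x_1\|=1.$$
Then $g_k=x_k$, $\|x_k\|\le1$, $e_k\le1/2$, and
$$D_k-f(x_k+\alpha d_k)=e_k+\alpha p_k-\tfrac12\alpha^2\|d_k\|^2.\tag{4.1}$$
We shall arrange that
$$\Delta_k\le\tfrac12\ \text{ for all }k,\qquad\sum_k\|d_k\|\le\tfrac12.\tag{4.2}$$
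The iterates then converge to a point of norm at least $1/2$, which is not stationary.

The steps described below require $\|x_k\|\ge1/2$ and $\Delta_k\le1/2$. Our estimates for (4.2) apply to every initial segment of the run, so these requirements hold by induction.

A *radial step* with parameter $t\ge1$ uses $B_k=tI$ and the exact solution
$$d_k=-\min\{\Delta_k,\|x_k\|/t\}\,x_k/\|x_k\|.$$
By (4.1), $\rho_k\ge1$ and
$$\|d_k\|\le\min\{\Delta_k,1/t\},\qquad e_{k+1}\le\eta_{\max}(e_k+1/t).\tag{4.3}$$
The radius may be left unchanged, and we then speak of a *holding step*. If $t=1$, then $\|d_k\|=\Delta_k$, so any $\Delta_{k+1}\in[\Delta_k,c_2\Delta_k]$ is allowed.

Two further kinds of step reduce the gap $e_k$ and the radius, respectively.

**Lemma 4.1.** *Let $\|x_k\|\ge1/2$ and $\Delta_k\le1/2$. Let $Q\ge1$ and $p>0$ satisfy $e_k\le Qp$ and $2\sqrt{Qp}\le c_1\Delta_k$. Each of the following outcomes can be produced by the exact solution of (1.2) for some matrix with $(8Q)^{-1}I\preceq B_k\preceq(9/p)I$:*

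(a) *$k\in\mathcal I$, $\Delta_{k+1}=\Delta_k$ and $e_{k+1}\le p$;*

(b) *$k\in\mathcal J$, and the admissible radius $\Delta_{k+1}=\alpha_k\|d_k\|$ lies in $[\lambda(1-\delta)\sqrt p,\ 2\sqrt{Qp}\,]$.*

**Proof.** Define $s>0$ by $s^2=2e_k+p$ in case (a) and by $s^2=2e_k+2p$ in case (b). Then $p\le s^2\le4Qp$. Hence $s\le c_1\Delta_k\le1/2$ and $p\le s/2\le s\|x_k\|$. So there is $d\in\mathbb R^2$ with $\|d\|=s$ and $-x_k^Td=p$. Put
$$m=\frac1{8Q},\qquad z=-x_k-md,\qquad B_k=mI+\frac{zz^T}{z^Td}.$$
Here $z^Td=p-ms^2\ge p/2$ and $\|z\|\le2$. Thus $B_k\succeq mI$ and $\|B_k\|\le m+8/p\le9/p$. Also $B_kd=-g_k$, so $d_k=d$ solves (1.2) and $P_k=p/2$.

In case (a), (4.1) gives $D_k-f(x_k+d_k)=p/2$. Therefore $\rho_k=1$ and $e_{k+1}=\eta_kp/2\le p$.

In case (b), (4.1) gives $\rho_k=0$. Test (2.4) reads $\alpha^2(e_k+p)\le e_k+(1-\delta)\alpha p$, and it holds whenever $\alpha\le1-\delta$. Hence $\lambda(1-\delta)\le\alpha_k\le1$, and the bounds on $s$ finish the proof. □

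We now prove the converse of Theorem 3.1. During most iterations the radius is kept at order $H_k(q)^{-1/2}$. Shortly before selected increases of $H_k(q)$, we enlarge the radius, use up the gap, and force a rejection.

**Theorem 4.1.** *Let $b_k\ge1$, and suppose that $S_\infty(q)<\infty$ for some $q\in(1,\infty)$. Then Algorithm 1 has a run on a positive multiple of $\|x\|^2$ in $\mathbb R^2$ that converges to a nonstationary point. In this run all subproblems are solved exactly, Assumptions A, B and C hold, and $\|B_k\|\le b_k$ for all $k$.*

**Proof.** Put $Q=q^9$. We construct a run for $f=\frac12\|x\|^2$ that has exact steps, satisfies (4.2), and has
$$(8Q)^{-1}I\preceq B_k\preceq9Qb_kI.$$
This suffices, because dividing $f$ and all $B_k$ by $9Q$ changes neither the iterates nor the radii, and Assumption C follows from Remark 3.1. We omit the argument $q$ and write $u_k=1/(b_k+\sqrt{H_k})$.

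(I) *Levels.* We have $H_k\to\infty$. Otherwise $\sum u_k<\infty$ would force $b_k\to\infty$, hence $\beta_k\to\infty$, a contradiction.

Call an integer $\ell$ a *level* if $q^\ell>b_1$, and let $i_\ell$ be the first index with $\beta_{i_\ell}\ge q^\ell$. Since $\beta_{k+1}\le q\beta_k$, the indices $i_\ell$ are strictly increasing. By (1.5),
$$b_k\ge q^{\,\ell-(i_\ell-k)}\qquad(k\le i_\ell).\tag{4.4}$$
Put $r_\ell=2\sqrt Q\,q^{-\ell/2}$. For $k<i_{\ell+1}$ we have $H_k<q^{\ell+1}$, and therefore
$$\min\{r_\ell,1/b_k\}\le4\sqrt{Qq}\;u_k\qquad(k<i_{\ell+1}).\tag{4.5}$$

Choose $a\in(0,1/8)$ and an integer $E\ge1$ such that
$$\eta_{\max}\,q^{24a}<1,\qquad\lambda(1-\delta)c_2^E\ge\sqrt q,\tag{4.6}$$
and put $R_\ell=q^{-a\ell}$ and $T=2E+4$.

Call a level $\ell$ *long* if $i_{\ell+1}-i_\ell\ge\ell^2$. Let $\Lambda$ consist of all long levels, together with those levels of the form $T^j$ for which $(T^j,T^{j+1}]$ contains no long level. For all large $j$, the interval $[T^j,T^{j+1}]$ meets $\Lambda$. Hence large consecutive elements $\ell<\ell'$ of $\Lambda$ satisfy $\ell'\le T^2\ell$. By the definition of $\Lambda$, either $\ell$ is long or $\ell'\ge T\ell$.

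With $\omega=\lfloor\ell'/8\rfloor$, it follows for large $\ell$ that
$$i_{\ell'}-i_\ell\ge E\ell+2\omega+1,\qquad i_{\ell'}-i_{\ell+1}\le T^6\ell^3.\tag{4.7}$$
If $\ell$ is long, the first inequality follows from $\ell^2\ge E\ell+T^2\ell/4+1$. If $\ell'\ge T\ell$, it follows from
$$i_{\ell'}-i_\ell\ge\ell'-\ell\ge\ell'/4+(3T/4-1)\ell.$$
The second inequality holds because no level strictly between $\ell$ and $\ell'$ is long, so that $i_{\ell'}-i_{\ell+1}\le(\ell')^3$.

(II) *The run.* Fix a large $\ell_0\in\Lambda$. Each estimate below that needs $\ell$ to be large then holds for all $\ell\ge\ell_0$. We maintain the property
$$\lambda(1-\delta)q^{-\ell/2}\le\Delta_{i_\ell+1}\le r_\ell\qquad(\ell\in\Lambda,\ \ell\ge\ell_0).\tag{4.8}$$
Start with $\Delta_1=r_{\ell_0}$ and take holding steps with $t=b_k$ for $k\le i_{\ell_0}$. This gives (4.8) for $\ell_0$.

Suppose (4.8) holds for $\ell$. Let $\ell'$ be the next element of $\Lambda$, and write $i=i_{\ell'}$ and $R=R_{\ell'}$. Stage $\ell$ consists of the iterations $i_\ell<k\le i$. By (4.7) it can be divided into four phases.

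*Phase 1:* $i_\ell<k<i-2\omega-E\ell$. Take holding steps with $t=b_k$.

*Phase 2:* the next $E\ell$ iterations. Take radial steps with $t=1$ and set
$$\Delta_{k+1}=\max\{\Delta_k,\min\{c_2\Delta_k,R\}\}.$$
By (4.6) and (4.8), $c_2^{E\ell}\Delta_{i_\ell+1}\ge1$, so this phase ends with a radius of at least $R$. The radius then stays unchanged until iteration $i$. Throughout the stage,
$$\Delta_k\le\max\{r_\ell,R\}\le R_\ell\le\tfrac12.\tag{4.9}$$

*Phase 3:* $i-2\omega\le k<i-\omega$. Take holding steps with $t=b_k$. Here $b_k\ge q^{3\ell'/4}$ by (4.4). From (4.3), (4.6) and $a<1/8$ we get, for large $\ell$,
$$e_{i-\omega}\le\eta_{\max}^{\omega}+\frac{q^{-3\ell'/4}}{1-\eta_{\max}}\le R^3.$$

*Phase 4:* $i-\omega\le k\le i$. Put
$$y_k=\min\{R^3,\ Q^{\,i-k}q^{-\ell'}\}.$$
Then $y_{i-\omega}=R^3$, because $9\omega\ge\ell'$ for large $\ell$. Also $y_{k+1}\ge y_k/Q$ and $y_i=q^{-\ell'}$. By (4.4),
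$$1/b_k\le q^{\,i-k-\ell'}\le q^{-7\ell'/8}\le R^3,$$
so $y_k\ge1/b_k$.

For $k<i$, apply Lemma 4.1(a) with $p=y_k/Q$. This preserves the inequality $e_k\le y_k$, which holds at $k=i-\omega$ by Phase 3. At $k=i$, apply Lemma 4.1(b) with $p=y_i$. The condition on the radius holds in each application, since
$$2\sqrt{Qp}\le2\sqrt Q\,R^{3/2}\le c_1R\le c_1\Delta_k$$
for large $\ell$. The matrices satisfy $\|B_k\|\le9Q/y_k\le9Qb_k$, and the last step gives (4.8) for $\ell'$.

(III) *Total length.* Consider the steps with $k\le i_{\ell_0}$ and, in each stage $\ell$, the steps of Phase 1 with $k<i_{\ell+1}$. By (4.3), (4.5) and (4.8), each has length at most $\min\{r_{\ell_0},4\sqrt{Qq}\,u_k\}$.

Stage $\ell$ contains at most $T^6\ell^3+E\ell+2\omega+1\le2T^6\ell^3$ other steps, by (4.7). Each has length at most $R_\ell$, by (4.9). Therefore
$$\sum_k\|d_k\|\le\sum_{k=1}^\infty\min\{r_{\ell_0},\,4\sqrt{Qq}\,u_k\}+2T^6\sum_{\ell\ge\ell_0}\ell^3q^{-a\ell}.$$
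Both sums tend to zero as $\ell_0\to\infty$, the first by dominated convergence. So (4.2) holds for large $\ell_0$. □

Theorems 3.1 and 4.1 together give the exact growth condition.

**Corollary 4.1.** *Fix the constants of Algorithm 1, with $\tau\le1/2$, and a sequence $b_k\ge1$. The following statements are equivalent.*

(i) *For every objective and all initial data, every run satisfying Assumptions A, B, C and $\|B_k\|\le b_k$ has $\liminf\|g_k\|=0$.*

(ii) *$S_\infty(q)=\infty$ for every $q\in(1,\infty)$.*

**Remark 4.1.** If $b_k$ is nondecreasing, then $1\le H_k(q)\le b_k$, and (ii) reduces to the classical condition $\sum1/b_k=\infty$.

The order $o(\log j)$ in Corollary 3.1(ii) cannot be replaced by $O(\log j)$. Suppose $k_{j+1}-k_j\ge a\log j$ for some $a>0$. Put $b_k=1$ on $\{k_j\}$ and $b_k=2^k$ elsewhere, and choose $q$ with $a\log q\ge4$. Then $\beta_{k_{j+1}-1}(q)\ge\min\{j^4/q,2^j\}$. Hence $S_\infty(q)<\infty$, and Theorem 4.1 applies.

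Next we prove the converse of Theorem 3.2. It also shows that Assumption C cannot be omitted from Corollary 3.1(ii).

**Theorem 4.2.** *If an index set $K$ does not have bounded gaps, then Algorithm 1 has a run that satisfies Assumptions A and B, has $B_k=I$ for all $k\in K$, and converges to a nonstationary point.*

**Proof.** Choose $R_0>0$ with $(4+1/(c_2-1))R_0\le1/2$. For $\ell\ge1$, put $R_\ell=2^{-\ell}R_0$ and choose an integer $\omega_\ell\ge1$ with $\eta_{\max}^{\omega_\ell}\le R_\ell^2/8$.

The complement of $K$ contains arbitrarily long blocks of consecutive integers. We can therefore choose $0=i_0<i_1<\cdots$ with two properties. The $\omega_\ell+2$ indices ending at $i_\ell$ lie outside $K$. Moreover, $N_\ell=i_\ell-i_{\ell-1}$ is so large that $r_\ell:=c_1R_\ell/N_\ell$ satisfies
$$\tfrac12\lambda(1-\delta)\,r_\ell\,c_2^{\,N_\ell-\omega_\ell-2}\ge R_\ell.\tag{4.10}$$

Stage $\ell$ consists of the iterations $i_{\ell-1}<k\le i_\ell$. It will begin with a radius $\hat\Delta\in[\frac12\lambda(1-\delta)r_\ell,\ r_\ell]$, and we take $\Delta_1=r_1$. Put $k_*=i_\ell-\omega_\ell-1$.

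For $k<k_*$, take radial steps with $t=1$, choosing the radii so that
$$\Delta_k=\max\{\hat\Delta,\ R_\ell c_2^{\,k-k_*}\}\qquad(i_{\ell-1}<k\le k_*).$$
By (4.10), this formula starts at $\hat\Delta$, and it ends at $R_\ell$. The steps have total length at most $N_\ell r_\ell+R_\ell/(c_2-1)$.

For $k_*\le k\le i_\ell-2$, take holding steps. By (4.3), we can choose $t$ so large that their total length is at most $R_\ell$ and $e_{i_\ell-1}\le R_\ell^2/4$.

At $k=i_\ell-1$ we have $e_k>0$. Put
$$\pi=\min\{e_k/3,\ r_{\ell+1}^2/4\},\qquad s=2\sqrt{e_k-\pi},$$
so that $8\pi\le s^2\le R_\ell^2$. Choose $d_k$ with $\|d_k\|=s$ and $p_k=s^2/4$. Let $B_k$ have the eigenvalue $\frac12-2\pi/s^2\ge\frac14$ along $d_k$ and the eigenvalue $1/\pi$ in the orthogonal direction. Then
$$p_k\ge P_k=\pi=1/\|B_k\|\ge\|g_k\|^2/\|B_k\|,$$
so (2.2) holds. By (4.1), $D_k-f(x_k+d_k)=e_k-s^2/4=\pi$. Thus $\rho_k=1$ and $e_{i_\ell}\le r_{\ell+1}^2/4$. We keep the radius $R_\ell$.

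At $k=i_\ell$, apply Lemma 4.1(b) with $Q=1$ and $p=r_{\ell+1}^2/4$. This is allowed because $r_{\ell+1}\le c_1R_\ell$, and it produces the radius required for stage $\ell+1$.

All matrices satisfy $B_k\succeq I/8$, and they differ from $I$ only outside $K$. The steps of stage $\ell$ have total length at most $(4+1/(c_2-1))R_\ell$. Hence (4.2) holds. □

The last example shows that the convergence results depend on nonmonotonicity.

**Example 4.1.** Run Algorithm 1 with $\eta_k=0$, so that $e_k=0$ for all $k$. Fix $w$ with $c_1^{w-1}c_2<1$. When $w$ divides $k$, take a radial step with $B_k=I$. Otherwise use the matrix and the step of Lemma 4.1(b), with $Q=1$ and $p=c_1^2\Delta_k^2/4$. The proof of that lemma does not need $\eta_k>0$.

In iterations of the second kind, every admissible radius satisfies $\Delta_{k+1}\le c_1\Delta_k$. Consequently, however the radii are chosen in Steps 3 and 4,
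$$\sum_k\Delta_k\le\frac{w\Delta_1}{1-c_1^{w-1}c_2}.$$
For small $\Delta_1$, (4.2) holds and the iterates converge to a nonstationary point. Yet Assumptions A, B and C hold, and every $w$th matrix is the identity. Under these same hypotheses, any fixed weight $\eta\in(0,1)$ gives $g_k\to0$ and an $O(\epsilon^{-2})$ iteration bound, by Theorem 3.2 and Corollary 3.1.

## 5. Concluding remarks

Under Assumptions A, B and C, we have determined exactly which bounds on the model Hessians guarantee $\liminf\|g_k\|=0$ for the method of Gu and Mo. Under Assumptions A and B alone, we have weakened their growth condition and shown that boundedness on an index set guarantees convergence exactly when the set has bounded gaps. In that case the whole gradient sequence tends to zero. The averaged reference value thus gives the method convergence guarantees that its monotone version lacks.

The necessity statements concern all runs that Algorithm 1 permits, so a particular radius rule or matrix update may need less. For general bounds $b_k$ without Assumption C, we have sufficient conditions and a necessary condition, but no exact criterion. Finally, all our convergence theorems require the matrices to be bounded below, which the classical monotone theory under (1.4) does not.
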